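# Strong convergence theorems for quasi-nonexpansive mappings and monotone inclusions with unbounded forward operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an anchored iteration that converges strongly to the nearest common element of the fixed-point set of a quasi-nonexpansive mapping $T$, with $I-T$ demiclosed at zero, and the zero sets of finitely many maximal monotone sums $A_i+B_i$, provided that such an element exists. Each step uses one value of $T$, one value of each $A_i$ and one resolvent of each $B_i$. The operators $A_i$ need not be locally bounded. We require that they be bounded on sets that are bounded in the graph of $B_i$, and that $\langle A_iy,b\rangle\ge-\kappa\|b\|^2-c(1+\|b\|)$ for bounded $y$ and $b\in B_iy$, with $\kappa\le1$. The constant $1$ is optimal: for $\kappa>1$, no deterministic method using these evaluations solves all such problems in a nonseparable Hilbert space. For $\kappa<1$, a shrinking projection variant needs only local assumptions and a fixed-point closed $T$. These results weaken the operator hypotheses of Wu *et al.* (J. Inequal. Appl. 2014:318, 2014).

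**MSC:** 47H05; 47H09; 47J25

**Keywords:** quasi-nonexpansive mapping; maximal monotone operator; forward-backward splitting; relative boundedness

## 1 Introduction

Consider a real Hilbert space $H$, a nonempty closed convex set $K\subset H$ and a mapping $T:K\to K$ with nonempty fixed-point set $\operatorname{Fix}(T)$. One calls $T$ quasi-nonexpansive if $\|Tx-q\|\le\|x-q\|$ whenever $x\in K$ and $q\in\operatorname{Fix}(T)$. The mapping $I-T$ is demiclosed at zero if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ force $Tx=x$. If this is required only when $x_n\to x$ in norm, $T$ is called fixed-point closed.

Let $A_1,\dots,A_m$ be monotone operators and $B_1,\dots,B_m$ maximal monotone operators, where $m\ge1$. We seek the projection $P_\Omega u$ of a given point $u$ onto
$$\Omega=\operatorname{Fix}(T)\cap\bigcap_{i=1}^m(A_i+B_i)^{-1}0,$$
using values of $T$, values of $A_i$ (forward steps) and the resolvents $J_{\lambda B_i}=(I+\lambda B_i)^{-1}$ (backward steps). Building on Halpern [1] and Takahashi *et al.* [2], Wu *et al.* [3] treated $m=2$ by the scheme
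$$\begin{cases}y_n=\alpha_nu_n+(1-\alpha_n)J_{\lambda_nB_1}(x_n-\lambda_nA_1x_n),\\ x_{n+1}=\beta_nx_n+(1-\beta_n)TJ_{\psi_nB_2}(y_n-\psi_nA_2y_n),\end{cases}\tag{1.1}$$
where $u_n\to u$. For suitable parameters they obtained $x_n\to P_\Omega u$ when $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and $A_1,A_2$ are inverse strongly monotone.

To reach general monotone $A_i$, the iteration has to be changed. In $\mathbb R^2$, let $A_1$ be the rotation through $\pi/2$, let $A_2=B_1=B_2=0$, and let $T$ project onto the first axis. Then $\Omega=\{0\}$, but for $u_n=x_1=(1,0)$ the sequence (1.1) is constant, whatever the parameters.

Tseng [4] and Malitsky and Tam [5] introduced corrected forward steps that handle monotone Lipschitz operators. Line searches extend such methods to classes of continuous operators; see [6, 7] for recent results. Shehu and Iyiola [8] proved strong convergence to a fixed point of a quasi-nonexpansive mapping that solves a uniformly continuous monotone variational inequality. Systems were studied by Censor *et al.* [9] under Lipschitz conditions and by Díaz Millán [10] in $\mathbb R^n$. For a single inclusion with a set-valued forward operator, Bruck [11] obtained strong convergence by regularization and Passty [12] obtained weak convergence of averages, both under boundedness assumptions on the forward values (see also [13]).

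Continuity and boundedness assumptions exclude basic examples in $L^2$, such as a differential operator $A$, or $Ay=\sinh y$ with $B=-\Delta$. Perturbation theory deals with these examples by measuring $A$ against $B$, through relative bounds [14, 15] or angle conditions [16, 17]. We show that a condition of this kind,
$$\langle Ay,b\rangle\ge-\kappa\|b\|^2-c(1+\|b\|),\qquad b\in By,$$
also governs forward-backward algorithms. Together with maximality of the sum and boundedness of $A$ on bounded parts of the graph of $B$, it yields strong convergence for $\kappa\le1$ (Theorem 3.1). For every $\kappa>1$, all deterministic methods fail on this class in nonseparable spaces, and methods that start at the origin and only form linear combinations fail already in $L^2(\mathbb R)$ (Theorem 3.2). To our knowledge, both sides of this threshold are new. Theorem 3.3 is a local version for $\kappa<1$.

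Several tools come from earlier work. Our search direction is a damped form of Robinson's normal map [18], and our restarts are the expanding truncations of stochastic approximation [19]. Theorem 3.3 uses the shrinking projections of Takahashi *et al.* [20], for which Bauschke *et al.* [21] observed that fixed-point closedness can replace demiclosedness.

Section 2 introduces the operator classes and the lemmas. Section 3 contains the theorems and their consequences.

## 2 Preliminaries

We write $\operatorname{Gra}(B)$ for the graph of $B$ and $N_K$ for the normal cone operator of $K$. The projection onto a nonempty closed convex set $Q$ satisfies
$$\langle u-P_Qu,\,q-P_Qu\rangle\le0\qquad(q\in Q).\tag{2.1}$$
If $B$ is maximal monotone, then $B^{-1}0$ and $\overline{\operatorname{dom}}\,B$ are closed and convex, $J_{\mu B}$ is nonexpansive, and $J_{\mu B}w\to P_{\overline{\operatorname{dom}}\,B}\,w$ as $\mu\downarrow0$ (see [22, Chapter II]).

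A mapping $T:K\to K$ with a fixed point is demicontractive if, for some $\tau>0$,
$$\langle x-Tx,x-q\rangle\ge\tau\|x-Tx\|^2\qquad(x\in K,\ q\in\operatorname{Fix}(T)).\tag{2.2}$$
Quasi-nonexpansiveness is the case $\tau=1/2$. A point $q\in K$ is fixed exactly when it satisfies this inequality for all $x\in K$, so $\operatorname{Fix}(T)$ is closed and convex.

By a *pair* $(A,B)$ we mean a monotone operator $A$ and a maximal monotone operator $B$ with $\operatorname{dom}B\subset\operatorname{dom}A$, together with a selection $\hat Ay\in Ay$ for $y\in\operatorname{dom}B$. Forward steps use $\hat A$.

**Definition 2.1** Let $\kappa\ge0$. A pair is *$\kappa$-admissible* if $A+B$ is maximal monotone and, for each $R>0$, there is $c>0$ such that all $(y,b)\in\operatorname{Gra}(B)$ with $\|y\|\le R$ satisfy

(A1) $\langle\hat Ay,b\rangle\ge-\kappa\|b\|^2-c(1+\|b\|)$;

(A2) $\|\hat Ay\|\le c$ if $\|b\|\le R$.

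A pair is *locally admissible* if each point of $\overline{\operatorname{dom}}\,B$ has a neighborhood $U$ and constants $\kappa\in[0,1)$, $c>0$ with the following property. For $(y,b)\in\operatorname{Gra}(B)$ with $y\in U$, one has $\langle\hat Ay,b\rangle\ge-\kappa\|b\|^2-c$, and $\hat Ay$ stays bounded when $b$ stays bounded.

Conditions (A1) and (A2) with $\kappa<1$ imply local admissibility, since the term $c\|b\|$ can be absorbed by enlarging $\kappa$ and $c$.

The first lemma is a form of an argument of Maingé [23].

**Lemma 2.2** [24] *Let $W_k\ge0$, $S_k\in\mathbb R$ and $\Gamma_k\in(0,1)$ satisfy $\sum_k\Gamma_k=\infty$ and $W_{k+1}\le(1-\Gamma_k)W_k+\Gamma_kS_k$. Suppose that $\limsup_jS_{k_j}\le0$ for every subsequence with $\liminf_j(W_{k_j+1}-W_{k_j})\ge0$. Then $W_k\to0$.*

The next estimate is where the constant $1$ enters.

**Lemma 2.3** *Let $(A,B)$ be $1$-admissible, $(q,r)\in\operatorname{Gra}(A+B)$ and $R>0$. There is $C>0$ such that, for $\|z\|\le R$ and $0<\varepsilon\le1$, the points $y=J_{\varepsilon^2B}z$ and $b=(z-y)/\varepsilon^2$ satisfy $\|y\|\le C$ and*
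$$\langle\hat Ay+(1+\varepsilon)b-r,\ z-q\rangle\ge\frac{\|z-y\|^2}{2\varepsilon}-C\varepsilon.\tag{2.3}$$

*Proof* Fix $b_q\in Bq$. Since $q=J_{\varepsilon^2B}(q+\varepsilon^2b_q)$, we have
$$\|y-q\|\le\|z-q\|+\varepsilon^2\|b_q\|.\tag{2.4}$$
Thus $y$ is bounded, and (A1) applies to $(y,b)$ with a constant $c$ independent of $z$ and $\varepsilon$. As $z-q=(y-q)+\varepsilon^2b$, the left side of (2.3) equals
$$\langle\hat Ay+b-r,y-q\rangle+\varepsilon\langle b,y-q\rangle+\varepsilon^2\langle\hat Ay+b,b\rangle-\varepsilon^2\langle r,b\rangle+\varepsilon^3\|b\|^2.$$
By (A1) and the monotonicity of $A+B$ and $B$, this is at least
$$-\varepsilon\|b_q\|\,\|y-q\|-c\varepsilon^2-(c+\|r\|)\|z-y\|+\frac{\|z-y\|^2}{\varepsilon}.$$
Finally, $(c+\|r\|)\|z-y\|\le\|z-y\|^2/(2\varepsilon)+(c+\|r\|)^2\varepsilon/2$. □

For the local results, define the *run* of length $n$ and index $\mu>0$ from $z_0\in H$ by
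$$y_k=J_{\mu B}z_k,\quad b_k=\frac{z_k-y_k}{\mu},\quad v_k=\hat Ay_k+b_k,\quad z_{k+1}=z_k-\frac{v_k}{n}\qquad(0\le k<n).\tag{2.5}$$
The run *accepts* a point $w$ if $\langle v_k,y_k-w\rangle\ge0$ for $0\le k<n$. Since $v_k\in(A+B)y_k$, every run accepts every zero of $A+B$. Here is a converse.

**Lemma 2.4** *Let $(A,B)$ be locally admissible, with $A$ or $A+B$ maximal monotone, and let $w\in H$. Suppose that for each $j\in\mathbb N$ there is a sequence of runs of index $1/j$ accepting $w$, whose lengths tend to infinity and whose starting points tend to $w$. Then $0\in(A+B)w$.*

*Proof* Let $d=P_{\overline{\operatorname{dom}}\,B}\,w$, and take $U,\kappa,c$ for the point $d$. Choose $\sigma>0$ so that $U$ contains the closed ball of radius $2\sigma$ about $d$. Let $\mu=1/j$ be so small that $\|J_{\mu B}w-d\|\le\sigma$ and $3c\mu\le\sigma^2$.

If $\|z_k-w\|\le\sigma$, then $y_k\in U$ and $\|b_k\|\le(\|w-d\|+3\sigma)/\mu$. Hence $\|v_k\|\le G$, where $G$ depends on $\mu$ but not on the run. Choose a run of index $\mu$ accepting $w$ with $\|z_0-w\|^2+G^2/n\le c\mu$. Whenever $\|z_k-w\|\le\sigma$, the identity $z_k=y_k+\mu b_k$ gives
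$$\|z_{k+1}-w\|^2+\frac2n\Big(\langle v_k,y_k-w\rangle+(1-\kappa)\mu\|b_k\|^2\Big)\le\|z_k-w\|^2+\frac{2c\mu}{n}+\frac{G^2}{n^2}.$$
By induction, $\|z_k-w\|^2\le3c\mu$ for $0\le k\le n$. Write $\mathbb E$ for the arithmetic mean over $0\le k<n$. Summation yields
$$2\,\mathbb E\langle v_k,y_k-w\rangle+2(1-\kappa)\mu\,\mathbb E\|b_k\|^2\le3c\mu,$$
and both terms on the left are nonnegative.

Take one such run for each large $j$ and let $j\to\infty$. Then $\mathbb E\|b_k\|^2$ is bounded, and
$$\mathbb E\|y_k-w\|^2\to0,\qquad\mathbb Ev_k=z_0-z_n\to0,\qquad\mathbb E\langle v_k,y_k-w\rangle\to0.$$
The Cauchy-Schwarz inequality gives $\mathbb E\langle b_k,y_k-w\rangle\to0$, and therefore $\mathbb E\langle\hat Ay_k,y_k-w\rangle\to0$. Along a subsequence, $\mathbb Eb_k\rightharpoonup\bar b$.

Let $(M,e_k,\bar e)$ be any of the triples $(A+B,v_k,0)$, $(B,b_k,\bar b)$ and $(A,\hat Ay_k,-\bar b)$. For $(q,r)\in\operatorname{Gra}(M)$,
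$$0\le\mathbb E\langle e_k-r,y_k-q\rangle=\mathbb E\langle e_k,y_k-w\rangle+\langle\mathbb Ee_k,w-q\rangle-\langle r,\mathbb Ey_k-q\rangle\longrightarrow\langle\bar e-r,w-q\rangle.$$
Thus $\bar e\in Mw$ whenever $M$ is maximal. Use the first triple if $A+B$ is maximal, and the other two if $A$ is maximal. □

**Lemma 2.5** *If $(A,B)$ is locally admissible and $A$ is maximal monotone, then $A+B$ is maximal monotone.*

*Proof* Suppose that $\langle v-s,y-w\rangle\ge0$ for all $(y,v)\in\operatorname{Gra}(A+B)$. The pair $(A-s,B)$, with selection $\hat A-s$, is locally admissible, and all its runs accept $w$. Lemma 2.4 gives $s\in(A+B)w$. □

## 3 Strong convergence theorems

Our iteration keeps one auxiliary vector $z^i$ for each inclusion. Its state is $w=(x,z^1,\dots,z^m)\in K\times H^m$, with the Hilbert product norm. It requires no knowledge of $\tau$ or of the constants in Definition 2.1.

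**Theorem 3.1** *Let $(A_i,B_i)$, $1\le i\le m$, be $1$-admissible pairs with $\operatorname{dom}B_i\subset K$. Let $T:K\to K$ be quasi-nonexpansive, or more generally demicontractive, with $I-T$ demiclosed at zero, and assume $\Omega\ne\emptyset$. Let $\{u_n\}\subset K$ and let $\alpha,\varepsilon:[0,\infty)\to(0,1/2]$ be nonincreasing functions such that*

(c1) $\lim_{t\to\infty}\alpha(t)=0$ *and* $\int_0^\infty\alpha(t)\,dt=\infty$;

(c2) $\lim_{t\to\infty}\varepsilon(t)/\alpha(t)=0$;

(c3) $u_n\to u$.

*Start from any $w_1\in K\times H^m$, with $t_1=0$ and $\rho_1=1$. Given $w_n=(x_n,z_n^1,\dots,z_n^m)$, put $\alpha_n=\alpha(t_n)$, $\varepsilon_n=\varepsilon(t_n)$ and*
$$\begin{cases}y_n^i=J_{\varepsilon_n^2B_i}z_n^i,\\ g_n^i=\hat A_iy_n^i+(1+\varepsilon_n)\varepsilon_n^{-2}(z_n^i-y_n^i)+z_n^i-x_n,\\ h_n=\alpha_n(u_n-x_n)+Tx_n-x_n+\sum_i(y_n^i-x_n),\\ \lambda_n=\varepsilon_n\big/\big(m+2+\sum_i\|g_n^i\|^2\big),\\ w_n^+=(x_n+\lambda_nh_n,\ z_n^1-\lambda_ng_n^1,\ \dots,\ z_n^m-\lambda_ng_n^m).\end{cases}\tag{3.1}$$
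*Set*
$$(w_{n+1},t_{n+1},\rho_{n+1})=\begin{cases}(w_n^+,\ t_n+\lambda_n,\ \rho_n)&\text{if }\|w_n^+-w_1\|\le\rho_n,\\ (w_1,\ t_n+1,\ \rho_n+1)&\text{otherwise (a restart).}\end{cases}\tag{3.2}$$
*Then there are only finitely many restarts, and $\{x_n\}$, $\{y_n^i\}$ and $\{z_n^i\}$ converge strongly to $P_\Omega u$.*

For example, one may take $\alpha(t)=(t+4)^{-1/2}$ and $\varepsilon(t)=(t+4)^{-1}$.

*Proof* The point $x_n+\lambda_nh_n$ is a convex combination of $x_n$, $u_n$, $Tx_n$ and the $y_n^i$. Hence it lies in $K$, and the iteration is well defined. Note that $\lambda_n\le1/6$. The set $\Omega$ is closed and convex. Put $p=P_\Omega u$, $\delta=1/(2m+1)$ and
$$V(w)=\|x-p\|^2+\sum_i\|z^i-p\|^2,\qquad V_n=V(w_n),$$
$$D_n=\tau\|x_n-Tx_n\|^2+\sum_i\Big(\|z_n^i-x_n\|^2+\tfrac12\|z_n^i-y_n^i\|^2\Big).$$

*Step 1. For each $L>0$ there is $C_L$ such that $V_n\le L$ implies*
$$V(w_n^+)\le(1-2\delta\lambda_n\alpha_n)V_n+2\lambda_n\alpha_n\langle u_n-p,x_n-p\rangle-\lambda_nD_n+C_L\lambda_n\varepsilon_n.\tag{3.3}$$

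In this step, $C$ denotes constants that may depend on $L$ but not on $n$. By (2.2) and (2.4), $\|h_n\|\le C$. The choice of $\lambda_n$ therefore gives
$$V(w_n^+)\le V_n+2\lambda_n\Big(\langle h_n,x_n-p\rangle-\sum_i\langle g_n^i,z_n^i-p\rangle\Big)+C\lambda_n\varepsilon_n.$$
Apply Lemma 2.3 with $(q,r)=(p,0)$. Omitting the indices $n$ and $i$, we obtain
$$\begin{aligned}\langle y-x,x-p\rangle-\langle g,z-p\rangle&\le-\|z-x\|^2+\langle y-z,x-p\rangle-\frac{\|z-y\|^2}{2\varepsilon}+C\varepsilon\\&\le-\|z-x\|^2-\frac{\|z-y\|^2}{4\varepsilon}+(C+L)\varepsilon.\end{aligned}$$
Using (2.2) and $\varepsilon_n\le1/2$, we arrive at
$$V(w_n^+)\le V_n+2\lambda_n\big(\alpha_n\langle u_n-p,x_n-p\rangle-\alpha_n\|x_n-p\|^2-D_n\big)+C\lambda_n\varepsilon_n.$$
Moreover, $V_n\le(2m+1)\|x_n-p\|^2+2\sum_i\|z_n^i-x_n\|^2$, so $\|x_n-p\|^2\ge\delta V_n-D_n$. Since $\alpha_n\le1/2$, (3.3) follows.

*Step 2. There are finitely many restarts, $\{w_n\}$ is bounded, and $t_n\to\infty$.*

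Let $S=\sup_n\|u_n-p\|$ and $L=\max\{V_1,(S^2+\delta)/\delta^2\}$. By (c2), there is $t_*$ such that $C_L\varepsilon(t)\le\alpha(t)$ for $t\ge t_*$. We have $2\langle u_n-p,x_n-p\rangle\le\delta V_n+S^2/\delta$. Thus, if $t_n\ge t_*$ and $V_n\le L$, then (3.3) gives
$$V(w_n^+)\le(1-\delta\lambda_n\alpha_n)V_n+\lambda_n\alpha_n(S^2/\delta+1)\le L,\tag{3.4}$$
and in particular $\|w_n^+-w_1\|\le2\sqrt L$.

If there were infinitely many restarts, some index would satisfy $w_n=w_1$, $t_n\ge t_*$ and $\rho_n\ge2\sqrt L$. By (3.4) and induction, no further restart could occur, a contradiction. Hence $\rho_n$ is eventually constant and $\{w_n\}$ is bounded. By (2.4), so is each $\{y_n^i\}$.

Suppose that $\{t_n\}$ is bounded. Then $\inf_n\varepsilon_n>0$, so the vectors $\varepsilon_n^{-2}(z_n^i-y_n^i)\in B_iy_n^i$ are bounded. By (A2), the $g_n^i$ are bounded. Consequently $\inf_n\lambda_n>0$, which is impossible. This completes Step 2.

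From now on, (3.3) holds for all $n$ with a single constant $C$. Fix $n_1$ beyond the last restart, and let $n_{k+1}$ be the first index with $t_{n_{k+1}}\ge t_{n_k}+1$. Put
$$I_k=\{n_k,\dots,n_{k+1}-1\},\qquad\Delta_k=\sum_{n\in I_k}\lambda_nD_n.$$
Then $1\le\sum_{n\in I_k}\lambda_n\le2$, and $\sum_{n\in I_k}\lambda_n\sqrt{D_n}\le\sqrt{2\Delta_k}$.

*Step 3. Along any subsequence of $k$ on which $\Delta_k\to0$,*
$$\limsup_k\ \max_{n\in I_k}\langle u_n-p,x_n-p\rangle\le0.\tag{3.5}$$

All limits in this step are taken along that subsequence. Since $\|h_n\|\le C(\alpha_n+\sqrt{D_n})$, we have
$$\max_{n\in I_k}\|x_n-x_{n_k}\|\to0.\tag{3.6}$$
In view of (c3) and (2.1), it suffices to show that every weak cluster point $\bar x$ of $\{x_{n_k}\}$ lies in $\Omega$. We may assume $x_{n_k}\rightharpoonup\bar x$.

The indices $n\in I_k$ with $t_n-t_{n_k}<1/3$ have total weight $\sum\lambda_n\ge1/3$. So do those with $t_n-t_{n_k}\ge1/2$, because $\lambda_n\le1/6$. We can therefore choose $l<l'$ in $I_k$, depending on $k$, with
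$$D_l\le3\Delta_k,\qquad D_{l'}\le3\Delta_k,\qquad\tfrac16\le t_{l'}-t_l\le2.\tag{3.7}$$
Then $x_l\rightharpoonup\bar x$ and $x_l-Tx_l\to0$, so $\bar x\in\operatorname{Fix}(T)$.

Fix $i$ and $(q,r)\in\operatorname{Gra}(A_i+B_i)$. Lemma 2.3 and the inequality $\lambda_n\|g_n^i\|^2\le\varepsilon_n$ give, with constants depending on $(q,r)$,
$$\begin{aligned}\|z_{n+1}^i-q\|^2&\le\|z_n^i-q\|^2-2\lambda_n\langle r+z_n^i-x_n,\ z_n^i-q\rangle+C\lambda_n\varepsilon_n\\&\le\|z_n^i-q\|^2-2\lambda_n\langle r,x_n-q\rangle+C'\lambda_n\big(\varepsilon_n+\sqrt{D_n}\big).\end{aligned}$$
Summing over $l\le n<l'$ and using (3.6), we find
$$2(t_{l'}-t_l)\langle r,x_{n_k}-q\rangle\le\|z_l^i-q\|^2-\|z_{l'}^i-q\|^2+o(1).$$
The right side tends to zero, since $\|z_l^i-z_{l'}^i\|\le\sqrt{D_l}+\|x_l-x_{l'}\|+\sqrt{D_{l'}}\to0$. By (3.7), it follows that $\langle r,q-\bar x\rangle\ge0$. As $(q,r)$ was arbitrary and $A_i+B_i$ is maximal monotone, $0\in(A_i+B_i)\bar x$. This proves (3.5).

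*Step 4. Convergence.*

Put
$$\gamma_n=2\delta\lambda_n\alpha_n\in(0,1),\qquad s_n=\frac1\delta\Big(\langle u_n-p,x_n-p\rangle+\frac{C\varepsilon_n}{2\alpha_n}\Big),$$
where $C$ is the constant in (3.3). For $n\ge n_1$, that inequality reads
$$V_{n+1}\le(1-\gamma_n)V_n+\gamma_ns_n-\lambda_nD_n.\tag{3.8}$$
Since $\alpha$ is nonincreasing, $\sum_{n\ge n_1}\lambda_n\alpha_n\ge\int_{t_{n_1}}^\infty\alpha(t)\,dt=\infty$. Define
$$W_k=V_{n_k},\qquad\Gamma_k=1-\prod_{n\in I_k}(1-\gamma_n),\qquad S_k=\max_{n\in I_k}s_n.$$
Then $\prod_k(1-\Gamma_k)=0$, so $\sum_k\Gamma_k=\infty$. Iterating (3.8) gives $W_{k+1}\le(1-\Gamma_k)W_k+\Gamma_kS_k$. As $\{s_n\}$ is bounded and $\sum_{n\in I_k}\gamma_n\to0$, (3.8) also gives
$$\Delta_k\le W_k-W_{k+1}+o(1),\qquad\max_{n\in I_k}V_n\le W_k+o(1).\tag{3.9}$$

If $\liminf_j(W_{k_j+1}-W_{k_j})\ge0$, then $\Delta_{k_j}\to0$, and Step 3 with (c2) yields $\limsup_jS_{k_j}\le0$. Lemma 2.2 shows that $W_k\to0$, and (3.9) shows that $V_n\to0$. Thus $x_n\to p$ and $z_n^i\to p$. Finally, $y_n^i\to p$ by (2.4). □

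We next show that the constant $1$ cannot be increased, even by changing the algorithm. A *forward-backward method* on $H$ is any deterministic rule which, at step $n$, uses the answers received so far to output a point $x_n\in H$ and to ask one question. It may ask for $J_{\lambda B}z$, with any $\lambda>0$ and $z\in H$, or for $\hat Ay$, with any $y\in H$. In the latter case the answer is "undefined" if $y\notin\operatorname{dom}B$. With $K=H$, $T=I$ and $m=1$, Theorem 3.1 supplies one such method that converges for all $1$-admissible pairs having a zero.

**Theorem 3.2** *Let $\kappa>1$.*

(i) *On $L^2(\mathbb R)$ there is a $\kappa$-admissible pair whose sum has a unique zero $p$, and a closed subspace $E_+$ with $p\notin E_+$, such that $A(E_+\cap\operatorname{dom}A)\subset E_+$ and $J_{\lambda B}E_+\subset E_+$ for all $\lambda>0$.*

(ii) *If $H$ is nonseparable, then for every forward-backward method on $H$ there is a $\kappa$-admissible pair whose sum has a unique zero, and this zero is not a weak cluster point of $\{x_n\}$.*

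*In both parts, $B$ is linear and $A$ is affine, maximal monotone and strongly monotone.*

*Proof* (i) We use a domain-of-dependence argument, familiar from difference schemes for transport equations. Let $f$ be the characteristic function of $[0,1]$. On the Sobolev space $H^1(\mathbb R)$, put
$$By=y',\qquad Ay=y-\kappa y'-f.$$
Since $B$ is skew-adjoint, the operators $B$, $A$ and $A+B=I-(\kappa-1)B-f$ are maximal monotone, and the last two are strongly monotone. The pair is $\kappa$-admissible, because
$$\langle Ay,By\rangle\ge-\kappa\|By\|^2-\|By\|,\qquad\|Ay\|\le\|y\|+\kappa\|By\|+1.$$
With $\theta=\kappa-1$, the resolvents of $B$ and the unique zero of $A+B$ are
$$(J_{\lambda B}z)(s)=\frac1\lambda\int_{-\infty}^se^{(r-s)/\lambda}z(r)\,dr,\qquad p(s)=\frac1\theta\int_s^\infty e^{(s-r)/\theta}f(r)\,dr.$$
The subspace $E_+$ of functions vanishing on $(-\infty,0)$ has the stated invariance properties. However, $p(s)=(1-e^{-1/\theta})e^{s/\theta}>0$ for $s<0$.

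(ii) Identify $H$ with an orthogonal sum $E_+\oplus\bigoplus_{\xi\in\Xi}E_\xi$, where $\Xi$ is uncountable and each $E_\xi$ is a copy of $L^2(-\infty,0)$. Let $B_\xi$ act as the derivative on $E_\xi\oplus E_+=L^2(\mathbb R)$ and as zero on the orthogonal complement. Put $A_\xi=I-\kappa B_\xi-f$. As in (i), this pair is $\kappa$-admissible, and the unique zero $p_\xi$ of its sum has a nonzero component in $E_\xi$.

Consider a vector $z=z_++\tilde z$ with $z_+\in E_+$ and $\tilde z\perp E_+$. If $z\perp E_\xi$, then $J_{\lambda B_\xi}z=J_{\lambda B}z_++\tilde z$. Also, $z\in\operatorname{dom}B_\xi$ exactly when $z_+\in H^1(\mathbb R)$, and in that case $A_\xi z=Az_++\tilde z$. Hence a question about $z$ has the same answer for all $\xi$ with $z\perp E_\xi$. This covers all but countably many $\xi$.

Suppose that the first $n-1$ answers agree for all $\xi$ outside a countable set $\Xi_{n-1}$, starting from $\Xi_0=\emptyset$. For these $\xi$, the output $x_n$ and the $n$th question agree as well. Form $\Xi_n$ by adding the countably many $\xi$ for which $x_n$ or the queried vector is not orthogonal to $E_\xi$. Then the first $n$ answers agree outside $\Xi_n$.

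Choose $\xi\notin\bigcup_n\Xi_n$. For the pair $(A_\xi,B_\xi)$, all outputs lie in the weakly closed subspace $E_\xi^\perp$, which does not contain $p_\xi$. □

Below the threshold, the assumptions can be localized and demiclosedness can be weakened. The price is a growing number of stored half-spaces and of evaluations per step.

**Theorem 3.3** *Let $(A_i,B_i)$, $1\le i\le m$, be locally admissible pairs such that, for each $i$, either $A_i$ or $A_i+B_i$ is maximal monotone. Let $T:K\to K$ be quasi-nonexpansive and fixed-point closed, and assume $\Omega\ne\emptyset$. Let $u\in H$, and let $\{\mu_n\}\subset(0,1]$ take each value $1/j$ infinitely often. Put $Q_1=K$ and $x_n=P_{Q_n}u$. For each pair, perform the run (2.5) of length $n$ and index $\mu_n$ from $x_n$, and set*
$$Q_{n+1}=\{q\in Q_n:\ \|Tx_n-q\|\le\|x_n-q\|\text{ and these }m\text{ runs accept }q\}.$$
*Then $x_n\to P_\Omega u$.*

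*Proof* The sets $Q_n$ are closed, convex and nested, and they contain $\Omega$. Hence $\|x_n-u\|$ is nondecreasing and bounded by $\operatorname{dist}(u,\Omega)$. For $l\ge n$, (2.1) gives
$$\|x_l-x_n\|^2\le\|x_l-u\|^2-\|x_n-u\|^2.$$
Thus $\{x_n\}$ converges to a point $\bar x\in\bigcap_nQ_n$. Since $\|Tx_n-\bar x\|\le\|x_n-\bar x\|$, we have $x_n-Tx_n\to0$, and so $T\bar x=\bar x$. Every run performed accepts $\bar x$, so Lemma 2.4 gives $0\in(A_i+B_i)\bar x$ for each $i$. Therefore $\bar x\in\Omega$ and $\|\bar x-u\|\le\operatorname{dist}(u,\Omega)$, that is, $\bar x=P_\Omega u$. □

The first corollary covers every problem treated in [3, Theorem 3.1], since inverse strongly monotone mappings are Lipschitz. The choice $B_i=N_K$ gives common solutions of variational inequalities.

**Corollary 3.4** *Let $A_i:K\to H$ be monotone and let $B_i$ be maximal monotone with $\operatorname{dom}B_i\subset K$. Assume $\Omega\ne\emptyset$.*

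(i) *If each $A_i$ is hemicontinuous and bounded on bounded sets, and $T,\alpha,\varepsilon,u_n$ are as in Theorem 3.1, then (3.1)-(3.2) gives $x_n\to P_\Omega u$.*

(ii) *If each $A_i$ is continuous and $T$ is quasi-nonexpansive and fixed-point closed, then the sequence of Theorem 3.3 converges strongly to $P_\Omega u$.*

*Proof* The operator $A_i+N_K$ is maximal monotone, since $A_i$ is monotone and hemicontinuous on $K$ [25, Theorem 3]. With the selection $A_i$, the pair $(A_i+N_K,B_i)$ is locally admissible in both cases. In case (i) it satisfies (A1) and (A2) with $\kappa=0$. Maximality of $B_i$ gives $N_K+B_i=B_i$, so the sum of this pair is $A_i+B_i$, and it is maximal by Lemma 2.5. Apply Theorems 3.1 and 3.3. □

**Corollary 3.5** *Let $(A_i,B_i)$ be pairs with $A_i$ maximal monotone and $\operatorname{dom}B_i\subset K$. Suppose that*
$$\|\hat A_iy\|\le\kappa\|b\|+\omega(\|y\|)\qquad\text{for }(y,b)\in\operatorname{Gra}(B_i),$$
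*where $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing. Assume either that $0\le\kappa<1$, or that $\kappa=1$ and each $A_i+B_i$ is maximal monotone. If $\Omega\ne\emptyset$ and $T,\alpha,\varepsilon,u_n$ are as in Theorem 3.1, then (3.1)-(3.2) gives $x_n\to P_\Omega u$.*

*Proof* The bound implies (A1) and (A2). For $\kappa<1$, the sums are maximal by Lemma 2.5. Apply Theorem 3.1. □

**Example 3.6** (a) Let $G\subset\mathbb R^3$ be a bounded smooth domain and $f\in H=L^2(G)$. Let $B=-\Delta$ on $H^2(G)\cap H_0^1(G)$, and let $Ay=\sinh y-f$ on its natural domain. Both operators are maximal monotone, and $A$ is unbounded on every $L^2$-neighborhood of every point of $\operatorname{dom}B$. Elliptic regularity and the embedding $H^2(G)\subset L^\infty(G)$ give (A2). Moreover,
$$\langle Ay,By\rangle=\int_G\cosh(y)\,|\nabla y|^2-\langle f,By\rangle\ge-\|f\|\,\|By\|.$$
By Lemma 2.5, the pair is $0$-admissible.

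(b) On $L^2(\mathbb R)^2$, with domain $H^1(\mathbb R)^2$, let $B(v,w)=(w',v')$ and $A(v,w)=(v'-w',-v'-w')$. Then $A$, $B$ and $A+B$ are skew-adjoint, $\|Ay\|=\sqrt2\,\|By\|$, and $\langle Ay,By\rangle=-\|By\|^2$. This pair is $1$-admissible, and it is not $\kappa$-admissible for any $\kappa<1$.

**Remark** The results compare with [3, Theorem 3.1] as follows.

(1) Theorem 3.1 reaches the same limit with the same number of operator evaluations per step. Inverse strong monotonicity is replaced by $1$-admissibility, which allows forward operators that are nowhere locally bounded, and $T$ may be demicontractive with an unknown constant.

(2) By Theorems 3.1 and 3.2, on a nonseparable Hilbert space a forward-backward method converging for all $\kappa$-admissible pairs having a zero exists if and only if $\kappa\le1$.

(3) For $\kappa<1$, Theorem 3.3 needs only local hypotheses on the pairs and fixed-point closedness of $T$.

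(4) Our iterations differ from (1.1), as the example in Section 1 shows they must. Their step sizes tend to zero, and no rate of convergence is claimed.
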